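\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{step}{Step}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\id}{\mathds{1}}
\newcommand{\ent}[2]{D(#1\|#2)}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\title[Exact superadditivity for generic states]{Exact superadditivity of quantum relative entropy for generic states in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

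\begin{abstract}
Call a bipartite state $\sigma_{AB}$ superadditive if $\ent{\rho_{AB}}{\sigma_{AB}}\ge\ent{\rho_A}{\sigma_A}+\ent{\rho_B}{\sigma_B}$ for every $\rho_{AB}$. Among classical states, and even among separable ones, only products have this property. We prove that, for large $d$, all states on $\CC^d\otimes\CC^d$ have it, apart from a set of relative volume at most $e^{-cd}$. More precisely, the marginal of a random pure state on $\CC^d\otimes\CC^d\otimes\CC^s$ is, with high probability, superadditive if $C\le s\le cd^3$ and not superadditive if $s\ge Cd^3$. For $C\le s\le d^{5/4}$, the inequality also holds for all tensor powers of this marginal, and when each party has its own quantum side information. In that range, the conditional entanglement of mutual information of a random state is therefore exactly half of its mutual information.
\end{abstract}

\maketitle

\section{Introduction and notation}

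Two states $\rho$ and $\sigma$ of a finite dimensional quantum system have \textit{relative entropy} $\ent\rho\sigma=\tr[\rho(\log\rho-\log\sigma)]$, which is read as $+\infty$ unless $\rho$ is supported in the support of $\sigma$. If the system is bipartite and the reference state is a product, $\sigma_{AB}=\sigma_A\otimes\sigma_B$, this quantity is \textit{superadditive}:
\begin{equation}\label{eq:super}
\ent{\rho_{AB}}{\sigma_{AB}}\ge\ent{\rho_A}{\sigma_A}+\ent{\rho_B}{\sigma_B}\qquad\text{for every }\rho_{AB}.
\end{equation}

Capel, Lucia and P\'erez-Garc\'ia \cite{CLP} asked what remains of \eqref{eq:super} for a correlated reference state. They proved that
\begin{equation}\label{eq:alpha}
\alpha\,\ent{\rho_{AB}}{\sigma_{AB}}\ge\ent{\rho_A}{\sigma_A}+\ent{\rho_B}{\sigma_B}
\end{equation}
with $\alpha=1+2\|(\sigma_A\otimes\sigma_B)^{-1/2}\sigma_{AB}(\sigma_A\otimes\sigma_B)^{-1/2}-\id\|_\infty$. This is a quantum version of a lemma used in \cite{Cesi,DPP} to prove logarithmic Sobolev inequalities. It was followed by many quasi-factorization theorems \cite{CLP2,BCLPR,LaR,GR} and, recently, by modified logarithmic Sobolev inequalities for non-commuting spin chains \cite{CPS,GGW}; see \cite{LC} for a survey. In this line of work the correlations of $\sigma$ are an obstacle, which is controlled by a mixing, spectral or locality assumption and paid for in the constant. Classically the price cannot be avoided, because \eqref{eq:super} forces a classical $\sigma_{AB}$ to be a product.

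We show that most quantum states in high dimension pay no price at all. Let $\alpha^*(\sigma_{AB})$ be the least $\alpha\ge0$ for which \eqref{eq:alpha} holds whenever $\ent{\rho_{AB}}{\sigma_{AB}}$ is finite, and call $\sigma_{AB}$ \textit{superadditive} if $\alpha^*(\sigma_{AB})\le1$. Let $\mu_{d,s}$ be the law of the state on $\CC^d\otimes\CC^d$ obtained by tracing out $\CC^s$ from a uniformly random unit vector of $\CC^d\otimes\CC^d\otimes\CC^s$.

\begin{theorem}\label{thm:main}
There are universal constants $c_0,C_0>0$ such that, for $d\ge C_0$ and $\sigma_{AB}$ drawn from $\mu_{d,s}$, the following holds with probability at least $1-e^{-c_0d}$.
\begin{enumerate}
\item If $C_0\le s\le c_0d^3$, then $\sigma_{AB}$ is superadditive. In fact,
\[
\alpha^*(\sigma_{AB})\le1-c_0\,\frac{\min\{1,d^2/s\}}{\log d}.
\]
\item If $s\ge C_0d^3$, then $\sigma_{AB}$ is not superadditive.
\end{enumerate}
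\end{theorem}

The law $\mu_{d,d^2}$ is the normalized Lebesgue measure on the set of all states \cite{ZS}. Thus \eqref{eq:super} holds outside a set of reference states of exponentially small relative volume. For comparison, the constant of \cite{CLP} tends to $7$ on typical states, while monotonicity alone gives $2$. As $s$ grows, $\sigma_{AB}$ approaches the maximally mixed product state, and this is where superadditivity is lost. Up to a logarithmic factor, it is lost together with entanglement: Aubrun, Szarek and Ye \cite{ASY} place the separability threshold between $cd^3$ and $Cd^3\log^2d$.

In many body systems one needs constants that survive tensor products. For quantum relative entropy this is not automatic \cite{BSW,Cao}. Our second theorem provides it for states of moderate rank, including the marginals of a random pure state of three equal parties.

\begin{theorem}\label{thm:stable}
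The constants in Theorem \ref{thm:main} can be chosen so that, for $d\ge C_0$ and $C_0\le s\le d^{5/4}$, a state $\sigma_{AB}$ drawn from $\mu_{d,s}$ has the following property with probability at least $1-e^{-c_0d}$. For all finite dimensional systems $A',B'$ and all states $\rho$ on $ABA'B'$,
\begin{equation}\label{eq:side}
\gamma\,\ent{\rho}{\sigma_{AB}\otimes\rho_{A'B'}}\ge\ent{\rho_{AA'}}{\sigma_A\otimes\rho_{A'}}+\ent{\rho_{BB'}}{\sigma_B\otimes\rho_{B'}},
\end{equation}
where $\gamma=19/20$. If $s\le d$, one may also take $\gamma=\frac12+C_0/\sqrt{\log s}$. Consequently,
\[
\alpha^*(\sigma_{AB}\otimes\sigma'_{A'B'})\le\max\{\gamma,\alpha^*(\sigma'_{A'B'})\}
\]
for every state $\sigma'_{A'B'}$, and $\alpha^*(\sigma_{AB}^{\otimes n})\le\gamma$ for every $n$.
\end{theorem}

These inequalities evaluate entanglement measures. The c-squashed entanglement \cite{Yang}, the conditional entanglement of mutual information \cite{YHW} and the squashed entanglement \cite{CW} of $\sigma_{AB}$ are
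\begin{gather*}
E_{csq}=\tfrac12\inf\sum_ip_iI_{\rho_i}(A:B),\qquad E_I=\tfrac12\inf\big[I(AA':BB')-I(A':B')\big],\\
E_{sq}=\tfrac12\inf I(A:B|E).
\end{gather*}
The first infimum is over convex decompositions $\sigma_{AB}=\sum_ip_i\rho_i$, and the others are over extensions of $\sigma_{AB}$ of arbitrary finite dimension. All three are at most half the mutual information $I_\sigma(A:B)$, and the last two are additive.

\begin{cor}\label{cor:ent}
Let $d,s\ge C_0$ and draw $\sigma_{AB}$ from $\mu_{d,s}$. With probability at least $1-e^{-c_0d}$,
\begin{alignat*}{2}
E_{csq}&=\tfrac12I_\sigma(A:B)&&\text{if }s\le c_0d^3,\\
E_I&=\tfrac12I_\sigma(A:B)&&\text{if }s\le d^{5/4},\\
E_{sq}&\ge\tfrac12I_\sigma(A:B)-C_0\qquad&&\text{if }s\le d.
\end{alignat*}
\end{cor}

Some correlated superadditive states are implicit in earlier work. Pure states are trivial examples. By Proposition \ref{prop:char} below, so are the flower states, for which Christandl and Winter \cite{CW2} proved $E_{sq}=\frac12I$, and the antisymmetric state, by an inequality of Carlen, Lieb and Reuvers \cite{CLR}. These states are singular and highly structured. Berta, Sutter and Walter \cite{BSW} gave a dual form of \eqref{eq:alpha}, and Hayden, Leung and Winter \cite{HLW} estimated many correlation measures of random states. We know of no earlier result that gives \eqref{eq:super} on a set of positive volume.

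The source of the gain is non-commutativity. The proof in \cite{CLP} bounds a trace exponential by Lieb's inequality. We use a stronger trace inequality, which retains a negative term when local observables fail to commute with $\sigma_{AB}$. For a generic state, this term outweighs the correlations that product observables can detect.

\subsection{Notation}

We write $\BB_X$ for the operators on a system $X$ and $d_X$ for its dimension, and we put $N=d_Ad_B$. Subscripts denote marginals, and identity factors are often omitted. Restricting to their supports, we always take $\sigma_A$ and $\sigma_B$ invertible. The Schatten norms are $\|\cdot\|_p$, and $\tau$ is the trace divided by the dimension. We abbreviate $\tr[\eta x]$ by $\eta(x)$. For $\sigma\ge0$ and Hermitian $a$, the weighted $\mathbb L^2$-seminorm is given by
\[
\|a\|_\sigma^2=\tr[\sigma^{1/2}a\,\sigma^{1/2}a].
\]
The letters $c,C$ denote positive universal constants, which may change from line to line.

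\subsection{Relative entropy}

We use freely the monotonicity and convexity of $D$, the chain rule
\begin{equation}\label{eq:chain}
\ent{\rho_{XY}}{\sigma_X\otimes\sigma_Y}=\ent{\rho_{XY}}{\sigma_X\otimes\rho_Y}+\ent{\rho_Y}{\sigma_Y},
\end{equation}
and the bound $\tr[\rho(\log\rho-K)]\ge-\log\tr e^K$ for Hermitian $K$.

For $\rho_{AB}$ supported in the support of $\sigma_{AB}$, the gap in \eqref{eq:super} is
\begin{equation}\label{eq:gap}
\GG(\rho):=\ent{\rho_{AB}}{\sigma_{AB}}-\ent{\rho_A}{\sigma_A}-\ent{\rho_B}{\sigma_B}=I_\rho(A:B)-\rho(\Delta),
\end{equation}
where $\Delta=\log\sigma_{AB}-\log\sigma_A\otimes\sigma_B$, the first logarithm being taken on the support. This leads to a characterization of superadditive states, by an argument familiar from classical hypercontractivity \cite{Nair}.

\begin{prop}\label{prop:char}
A state $\sigma_{AB}$ is superadditive if and only if $E_{csq}=\frac12I_\sigma(A:B)$. In particular, a separable state is superadditive if and only if it is a product.
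\end{prop}

\begin{proof}
By \eqref{eq:gap}, every decomposition $\sigma_{AB}=\sum_ip_i\rho_i$ satisfies
\[
\sum_ip_i\GG(\rho_i)=\sum_ip_iI_{\rho_i}(A:B)-I_\sigma(A:B).
\]
Hence $\GG\ge0$ implies $E_{csq}=\frac12I_\sigma(A:B)$. Conversely, assume this equality and fix $\rho$. For small $p>0$, the operator $\sigma'=(\sigma-p\rho)/(1-p)$ is a state, and $\GG(\sigma')\le\ent{\sigma'}\sigma=O(p^2)$. So $0\le p\,\GG(\rho)+O(p^2)$, which gives $\GG(\rho)\ge0$. The last claim follows because separable states have $E_{csq}=0$.
\end{proof}

We also need an integral representation of $D$, as in \cite{LR,GR}. Let $\eta>0$ have eigenvalues $\eta_i$, and let $\xi$ be Hermitian with entries $\xi_{ij}$ in the corresponding eigenbasis. For $v,w>0$, completing squares gives
\begin{equation}\label{eq:var}
q_\eta(\xi;v,w):=\sum_{i,j}\frac{|\xi_{ij}|^2}{v\eta_i+w\eta_j}=\sup_x\big\{2\operatorname{Re}\xi(x)-v\,\eta(xx^*)-w\,\eta(x^*x)\big\},
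\end{equation}
where $x$ runs over all operators. The form $Q_\eta(\xi):=\int_0^1q_\eta(\xi;v,1-v)\,dv$ is the Hessian of $\tr[\eta\log\eta]$. By \eqref{eq:var}, it is decreasing and homogeneous of degree $-1$ in $\eta$, and it decreases under partial traces. Taylor's formula along the segment from an invertible state $\omega$ to a state $\rho$ reads
\begin{equation}\label{eq:taylor}
\ent\rho\omega=\int_0^1(1-t)\,Q_{(1-t)\omega+t\rho}(\rho-\omega)\,dt=\int_0^\infty\frac{Q_{\omega+u\rho}(\rho-\omega)}{(1+u)^2}\,du.
\end{equation}

\subsection{Random matrices}

A \textit{Gaussian matrix} has independent standard complex Gaussian entries. If $X$ is a $d^2\times s$ Gaussian matrix, then $XX^*/\tr[XX^*]$ has law $\mu_{d,s}$. We rely on three standard estimates.

\begin{prop}[\cite{Ver,MM}]\label{prop:prob}
Let $t>0$.
\begin{enumerate}
\item If $Y$ is a $p\times q$ Gaussian matrix, then $\|(YY^*)^{1/2}-\sqrt q\,\id\|_\infty\le C(\sqrt p+t)$ with probability at least $1-2e^{-t^2}$.
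\item If $\phi$ is a uniform unit vector in $\CC^N$ and $K$ is Hermitian and traceless, then
\[
\PP\big(|\langle\phi|K|\phi\rangle|>t\big)\le2\exp\Big(-cN\min\Big\{\frac{t^2}{\tau(K^2)},\frac t{\|K\|_\infty}\Big\}\Big)+e^{-cN}.
\]
\item If $U$ is a Haar unitary on $\CC^N$ and the real function $F$ is $\ell$-Lipschitz for $\|\cdot\|_2$, then $\PP(|F(U)-\EE F|>t)\le2e^{-cNt^2/\ell^2}$.
\end{enumerate}
\end{prop}

Part (2) is Bernstein's inequality for exponential variables, applied after writing $\phi$ as a Gaussian vector divided by its norm.

\section{Proof of main results}

The proof has five steps. Steps \ref{st:1}--\ref{st:3} treat states with a given spectrum and a random eigenbasis. Step \ref{st:4} is a deterministic criterion for \eqref{eq:side}, suited to states of low rank. Step \ref{st:5} checks the hypotheses of both results for $\mu_{d,s}$ and finds a violation of \eqref{eq:super} for large $s$.

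We begin by reducing \eqref{eq:super} to the positivity of the quartic polynomial
\[
\Phi(a,b):=\|a\|_{\sigma_A}^2\|b\|_{\sigma_B}^2-\|a\otimes b\|_{\sigma_{AB}}^2 .
\]

\begin{step}\label{st:1}
Let $\rho_{AB}$ be supported in the support of $\sigma_{AB}$. Put $F_A=\tr[\rho_A^{1/2}\sigma_A^{1/2}]$ and $F_B=\tr[\rho_B^{1/2}\sigma_B^{1/2}]$. Then
\[
\GG(\rho)\ge\inf\big\{\Phi(a,b):\ a,b\ge0,\ \|a\|_{\sigma_A}=\|b\|_{\sigma_B}=1,\ \sigma_A(a)=F_A,\ \sigma_B(b)=F_B\big\}.
\]
In particular, $\sigma_{AB}$ is superadditive if $\Phi(a,b)\ge0$ for all $a,b\ge0$.
\end{step}

\begin{proof}
By continuity and compactness, we may mix $\rho$ with a small amount of $\sigma$, and so assume that $\rho_A$ and $\rho_B$ are invertible. For $\delta>0$, let $\sigma_\delta=\sigma_{AB}+\delta\id$ and
\[
K=\log\sigma_\delta-\log\sigma_A\otimes\sigma_B+\log\rho_A\otimes\rho_B .
\]
As in the first step of \cite{CLP}, we have $\tr[\rho(\log\rho-K)]\ge-\log\tr e^K\ge1-\tr e^K$. The left side tends to $\GG(\rho)$ as $\delta\to0$.

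The multivariate Golden--Thompson inequality of Sutter, Berta and Tomamichel \cite[Corollary 3.3]{SBT} states that, for Hermitian $H_k$ and $p\ge1$,
\[
\log\Big\|\exp\sum_kH_k\Big\|_p\le\int_{\mathbb R}\beta_0(t)\log\Big\|\prod_ke^{(1+it)H_k}\Big\|_p\,dt,
\]
where $\beta_0(t)=\frac\pi2(1+\cosh\pi t)^{-1}$ is a probability density. We apply it with $p=4$ to the three terms of $K/4$. Put $z=(1+it)/4$ and $a_t=\sigma_A^{-z}\rho_A^{1/2}\sigma_A^{-\bar z}$, and define $b_t$ likewise. Then
\[
\tr e^K\le\sup_t\big\|\sigma_\delta^{z}(\sigma_A\otimes\sigma_B)^{-z}(\rho_A\otimes\rho_B)^z\big\|_4^4=\sup_t\|a_t\otimes b_t\|_{\sigma_\delta}^2 .
\]
We have $a_t\ge0$, $\|a_t\|_{\sigma_A}^2=\tr\rho_A=1$ and $\sigma_A(a_t)=F_A$, and similarly for $b_t$. These operators are bounded uniformly in $t$, so we can let $\delta\to0$.
\end{proof}

\begin{remark}
Step \ref{st:1} already gives explicit examples of full rank. Let $\mathbb F$ be the swap on $\CC^d\otimes\CC^d$, and let $\sigma_{AB}$ be the Werner state proportional to $(\id-x\mathbb F)^2$, with $0\le x\le1$. Take $\tr a^2=\tr b^2=1$ and put $h=(\tr ab)^2\le1$. Since $\tr[a^2b^2]\ge h/d$,
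\[
\frac{\|a\otimes b\|^2_{\sigma_{AB}}}{\|a\|^2_{\sigma_A}\|b\|^2_{\sigma_B}}=\frac{1-2x\tr[a^2b^2]+x^2h}{1-2x/d+x^2}\le\frac{1+h(x^2-2x/d)}{1+(x^2-2x/d)} .
\]
So $\sigma_{AB}$ is superadditive whenever $x\ge2/d$.
\end{remark}

Next we describe how a randomly rotated operator acts on product observables. The method is concentration of measure combined with nets, as in \cite{HLW}. In the next two steps we assume
\begin{equation}\label{eq:dims}
C\le d_A\le d_B\le\exp\big(d_A^{1/100}\big),
\end{equation}
with $C$ sufficiently large.

\begin{step}\label{st:2}
Let $G_0\in\BB_{AB}$ be Hermitian, with $\tau(G_0)=0$, $\tau(G_0^2)=1$ and $\|G_0\|_\infty\le d_A^{2/5}$. Let $G=UG_0U^*$ for a Haar unitary $U$. With probability at least $1-Ce^{-d_B}$,
\begin{equation}\label{eq:vectors}
|\langle\phi|G|\phi\rangle|\le Cd_A^{-1/2},\qquad|\langle\phi|G^2|\phi\rangle-1|\le d_A^{-1/20}
\end{equation}
for all product unit vectors $\phi$, and
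\begin{equation}\label{eq:quartic}
|\tau(fGfG)-\tau(f)^2|\le Cd_A^{-3/100}\,\tau(f^2)
\end{equation}
for all $f=a\otimes b$ with $a,b$ Hermitian.
\end{step}

\begin{proof}
Put $g=d_A^{2/5}$ and $\delta=d_A^{-1/20}$.

Choose $\frac18$-nets of the unit spheres of $A$ and $B$. They give at most $e^{12d_B}$ product vectors. For Hermitian $K$, moving one factor of $\phi$ to its net changes $\langle\phi|K|\phi\rangle$ by at most a quarter of the supremum of $|\langle\phi|K|\phi\rangle|$ over product unit vectors. So this supremum is at most twice the maximum over the net. Now apply Proposition \ref{prop:prob}(2). For $K=G$ and $t=C_1d_A^{-1/2}$ with $C_1\ge1$, the exponent is at least $cC_1d_B$. For $K=G^2-\id$, both $\tau(K^2)$ and $\|K\|_\infty$ are at most $g^2$, so $t=\delta/2$ gives an exponent of at least $cd_Bd_A^{1/10}$. For $C_1$ large, a union bound proves \eqref{eq:vectors}.

We now claim that all nonzero product projections $Z=e_A\otimes e_B$ and $Z'=e'_A\otimes e'_B$, of ranks $k\ge k'$, satisfy
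\begin{equation}\label{eq:proj}
\big|\tr[ZGZ'G]-kk'/N\big|\le C\delta\sqrt{kk'} .
\end{equation}
If $k'<\delta^2k$, this follows from \eqref{eq:vectors}. Indeed, $0\le\tr[ZGZ'G]\le\tr[Z'G^2]\le2k'$, and $kk'/N\le k'\le\delta\sqrt{kk'}$.

Suppose then that $k'\ge\delta^2k$, and let $j$ be the largest rank among $e_A,e_B,e_A',e_B'$. Note that $\sqrt{kk'}\ge\delta k\ge\delta j$. The function $F(U)=\|ZGZ'\|_2$ is $2g$-Lipschitz, and $F^2=\tr[ZGZ'G]$. By Schur--Weyl duality, $\EE[G\otimes G]=(N\mathbb F-\id)/(N^2-1)$, with $\mathbb F$ the swap of the two copies of $AB$. Hence
\[
\EE F^2=\frac{Nkk'-\tr[ZZ']}{N^2-1},\qquad\Big|\EE F^2-\frac{kk'}N\Big|\le\frac{\sqrt{kk'}}{N^2-1},\qquad\EE F^2\le2\sqrt{kk'} .
\]
Proposition \ref{prop:prob}(3) gives $|\EE F-(\EE F^2)^{1/2}|\le Cg/\sqrt N\le\delta$. Using it again with $t=\delta(kk')^{1/4}$, we see that \eqref{eq:proj} fails for a fixed pair $Z,Z'$ with probability at most
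\[
2\exp\big(-cN\delta^2\sqrt{kk'}/g^2\big)\le2\exp\big(-c\,j\,d_B\,d_A^{1/20}\big).
\]

A projection of rank $i\le j$ on $A$ or $B$ has the form $VV^*$, where the isometry $V$ has at most $jd_B$ entries. By the volume bound, the projections of rank $i$ contain a $d_B^{-10}$-net for the operator norm with at most $\exp(Cjd_B\log d_B)$ elements. Moving the four projections to such nets changes $\tr[ZGZ'G]$ by at most $4Ng^2d_B^{-10}\le\delta$. There are at most $d_B^4$ choices of the four ranks, and $\log d_B\le d_A^{1/100}$. A union bound therefore proves \eqref{eq:proj} for all $Z,Z'$ outside an event of probability $Ce^{-d_B}$.

Finally, let $a\ge0$ have eigenvalues $a_1\ge a_2\ge\dots$, followed by zeros. Then $a=\sum_i(a_i-a_{i+1})e_i$ with $e_i$ a projection of rank $i$, and
\[
\sum_i(a_i-a_{i+1})\sqrt i=\sum_ia_i\big(\sqrt i-\sqrt{i-1}\big)\le\|a\|_2\sqrt{1+\log d_B}.
\]
Apply this to the positive and negative parts of $a$ and $b$. We obtain $f=\sum_lc_lZ_l$, with product projections $Z_l$ of ranks $k_l$ and $\sum_l|c_l|\sqrt{k_l}\le C\|f\|_2\log d_B$. By bilinearity, \eqref{eq:proj} yields
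\[
\big|\tr[fGfG]-(\tr f)^2/N\big|\le C\delta(\log d_B)^2\|f\|_2^2 .
\]
Dividing by $N$ gives \eqref{eq:quartic}.
\end{proof}

These estimates determine $\Phi$ up to a small uniform error. This alone does not give its sign, since $\Phi(\id,\id)=0$. What saves the argument is that $(\id,\id)$ is an exact critical point of $\Phi$, whatever the state.

\begin{step}\label{st:3}
Assume \eqref{eq:dims}. Let $\sigma_0$ be a state on $AB$, and put $m=\tau(\sqrt{N\sigma_0})$ and $\eps=\sqrt{1-m^2}$. Suppose that, for a sufficiently large universal constant $C_2$,
\begin{equation}\label{eq:spec}
\eps^2\ge C_2/d_A,\qquad\big\|\sqrt{N\sigma_0}-m\id\big\|_\infty\le d_A^{2/5}\eps .
\end{equation}
Then, for a Haar unitary $U$, the state $\sigma_{AB}=U\sigma_0U^*$ satisfies $\alpha^*(\sigma_{AB})\le1-c\,\eps^2/\log d_B$ with probability at least $1-Ce^{-d_B}$.
\end{step}

\begin{proof}
Write $\sqrt{N\sigma_{AB}}=m\id+\eps G$. Then $G$ is as in Step \ref{st:2}, and we work on the event given there. Put $\zeta=C\eps d_A^{-1/2}+C\eps^2d_A^{-3/100}$. The ratio $\zeta/\eps^2$ is as small as we wish once $C_2$ and $d_A$ are large.

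We have $N\sigma_{AB}-\id=2m\eps G+\eps^2(G^2-\id)$. Averaging \eqref{eq:vectors} over an orthonormal basis of one factor gives $\|d_A\sigma_A-\id\|_\infty\le\zeta$ and $\|d_B\sigma_B-\id\|_\infty\le\zeta$. Computing in eigenbases of the marginals, we get
\begin{equation}\label{eq:norms}
\big|\|a\|_{\sigma_A}^2-\tau(a^2)\big|\le\zeta\tau(a^2),\qquad\big|\|b\|_{\sigma_B}^2-\tau(b^2)\big|\le\zeta\tau(b^2).
\end{equation}
For $f=a\otimes b$,
\[
\|f\|^2_{\sigma_{AB}}=m^2\tau(f^2)+2m\eps\,\tau(f^2G)+\eps^2\tau(fGfG).
\]
The operator $f^2$ has a basis of product eigenvectors, so \eqref{eq:vectors} bounds the middle term by $\zeta\tau(f^2)$. Define
\[
\Phi_0(a,b)=\eps^2\big(\tau(a^2)\tau(b^2)-\tau(a)^2\tau(b)^2\big).
\]
Using \eqref{eq:quartic} and \eqref{eq:norms}, we find for all Hermitian $a,b$ that
\begin{equation}\label{eq:uniform}
|\Phi(a,b)-\Phi_0(a,b)|\le5\zeta\,\tau(a^2)\tau(b^2)\le\frac{\eps^2}{40}\tau(a^2)\tau(b^2).
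\end{equation}

We now turn this into a relative error. Let $a,b\ge0$ with $\tau(a^2)=\tau(b^2)=1$. Then $a=a(1)$ and $b=b(1)$ for curves
\[
a(t)=\cos(t\varphi)\id+\sin(t\varphi)a_0,\qquad b(t)=\cos(t\psi)\id+\sin(t\psi)b_0,
\]
where $\varphi,\psi\in[0,\pi/2]$, and $a_0,b_0$ are Hermitian and traceless with $\tau(a_0^2)=\tau(b_0^2)=1$. Let $h(t)=(\Phi-\Phi_0)(a(t),b(t))$. The two terms of $\Phi$ have the same value at $t=0$, and the same derivative $2\varphi\,\sigma_A(a_0)+2\psi\,\sigma_B(b_0)$. Also $\Phi_0(a(t),b(t))=O(t^2)$. So $h(0)=h'(0)=0$.

The function $h$ is a finite trigonometric sum with frequencies at most $\nu=2(\varphi+\psi)$, and $|h|\le\eps^2/40$ on $\mathbb R$ by \eqref{eq:uniform}. Bernstein's inequality for such sums, $\sup|h''|\le\nu^2\sup|h|$, gives
\[
|h(1)|\le\frac{(\varphi+\psi)^2\eps^2}{20}\le\frac{\pi^2\eps^2}{20}\max\{\sin^2\varphi,\sin^2\psi\}.
\]
On the other hand, $\Phi_0(a,b)=\eps^2(1-\cos^2\varphi\cos^2\psi)\ge\eps^2\max\{\sin^2\varphi,\sin^2\psi\}$. Since $\pi^2<10$, it follows that $\Phi(a,b)\ge\frac{\eps^2}4(\sin^2\varphi+\sin^2\psi)$. By homogeneity, all $a,b\ge0$ satisfy
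\[
\Phi(a,b)\ge\frac{\eps^2}4\Big(\tau(b^2)\min_{x\in\mathbb R}\tau\big((a-x)^2\big)+\tau(a^2)\min_{x\in\mathbb R}\tau\big((b-x)^2\big)\Big).
\]
For $a$ as in Step \ref{st:1}, we have $\min_x\|a-x\|_{\sigma_A}^2=1-F_A^2\ge1-F_A$, and similarly for $b$. That step and \eqref{eq:norms} thus give
\[
\GG(\rho)\ge\frac{\eps^2}{16}\big((1-F_A)+(1-F_B)\big).
\]

It remains to compare $1-F_A$ with the relative entropy. Let $p_i$ and $q_j$ be the eigenvalues of $\rho_A$ and $\sigma_A$, and let $w_{ij}$ be the squared overlaps of their eigenvectors. The ratios $x_{ij}=p_i/q_j$ are at most $2d_A$. Therefore
\begin{align*}
\ent{\rho_A}{\sigma_A}&=\sum_{i,j}w_{ij}q_j\big(x_{ij}\log x_{ij}-x_{ij}+1\big)\\
&\le C\log d_A\sum_{i,j}w_{ij}q_j\big(\sqrt{x_{ij}}-1\big)^2=2C(1-F_A)\log d_A .
\end{align*}
The same holds for $B$. So $\GG(\rho)\ge c\,\eps^2\big(\ent{\rho_A}{\sigma_A}+\ent{\rho_B}{\sigma_B}\big)/\log d_B$, which proves the claim.
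\end{proof}

The second condition in \eqref{eq:spec} excludes states of low rank. For them we use another argument, which also allows side information. Its hypothesis bounds the maximal correlation, in the sense of Beigi \cite{Beigi}, between each party and a system purifying $\sigma_{AB}$. The parties themselves may be highly entangled.

\begin{step}\label{st:4}
Let $\sigma_{AB}$ be a mixed state with support projection $P$ and least nonzero eigenvalue $1/r$. Let $\theta\in[\frac12,1]$ and $\lambda=r^{-\theta}$, and suppose that
\begin{equation}\label{eq:corr}
\sigma_{AB}(aPa^*)\le\lambda\,\sigma_{AB}(aa^*)\qquad\text{for all }a\in\BB_A\cup\BB_B\text{ with }\sigma_{AB}(a)=0 .
\end{equation}
Then \eqref{eq:side} holds for all $A',B',\rho$, with $\gamma=\frac32-\theta+C/\sqrt{\log r}$. Moreover, each term on its right side is at most $(1-\frac\theta2+C/\log r)\,\ent\rho{\sigma_{AB}\otimes\rho_{A'B'}}$.
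\end{step}

We may assume $\rho=P\rho P$, since otherwise the left side of \eqref{eq:side} is infinite. By continuity, we may also assume that $\rho_{A'B'}$ is invertible. Let $S$ be the system with Hilbert space $P\HH_{AB}$, and put
\[
\omega=\sigma_{AB}\otimes\rho_{A'B'},\qquad\xi=\rho-\omega,\qquad p_X(u)=Q_{\omega_X+u\rho_X}(\xi_X),\qquad p=p_{SA'B'} .
\]
Two lemmas prepare the proof. The first says that passing from $S$ to $A$ removes all but the small values of $u$ from \eqref{eq:taylor}.

\begin{lemma}\label{lem:cut}
Under \eqref{eq:corr}, $\ent{\rho_{AA'}}{\omega_{AA'}}\le\int_0^\lambda p_{SA'}(u)\,du$. The same holds with $B,B'$ in place of $A,A'$.
\end{lemma}

\begin{proof}
Fix $v\in(0,1)$ and write $[x]_\eta^2=v\,\eta(xx^*)+(1-v)\,\eta(x^*x)$. For $a\in\BB_{AA'}$, let
\[
\bar a=\tr_A[\sigma_Aa]\in\BB_{A'},\qquad a_0=a-\bar a,\qquad x=Pa_0P\in\BB_{SA'} .
\]
The states $\rho$ and $\omega$ agree on $A'$. Hence $\xi(a)=\xi(x)$ and
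\[
[x]_\rho\le[a_0]_\rho\le[a]_\rho+[\bar a]_\omega .
\]
By orthogonality, $[a]_\omega^2=[a_0]_\omega^2+[\bar a]_\omega^2$. Condition \eqref{eq:corr} bounds the norm of a linear map between Hilbert spaces, and tensoring that map with an identity does not change its norm. Applied to $a_0$ and $a_0^*$, this gives $[x]_\omega^2\le\lambda[a_0]_\omega^2$. With $t=u/(1+u)$, the Cauchy--Schwarz inequality now yields
\[
[a]^2_{\omega+u\rho}=[a_0]_\omega^2+[\bar a]_\omega^2+u[a]_\rho^2\ge\lambda^{-1}[x]_\omega^2+t[x]_\rho^2 .
\]
Insert this in \eqref{eq:var} and integrate over $v$, to get $p_{AA'}(u)\le\lambda\,p_{SA'}(\lambda t)$. Since $dt=du/(1+u)^2$, the claim follows from \eqref{eq:taylor}.
\end{proof}

Monotonicity gives $p_{SA'}+p_{SB'}\le2p$. For $u$ well below $1/r$, monogamy of entanglement removes the factor $2$, once we integrate in $u$.

\begin{lemma}\label{lem:mono}
If $0<v_0\le\frac12$ and $0\le u\le v_0/(2r)$, then
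\[
p_{SA'}(u)+p_{SB'}(u)\le\Big(1+\frac{16}{\log(1/v_0)}\Big)\,4p(4u).
\]
\end{lemma}

\begin{proof}
Let $x_1=\sum|i\rangle\langle j|\otimes a_{ij}\in\BB_{SA'}$ and $x_2=\sum|i\rangle\langle j|\otimes b_{ij}\in\BB_{SB'}$, and put $x=x_1+x_2$. The $a_{ij}$ commute with the $b_{kj}^*$. So, for any vector $\psi=\sum|i\rangle\otimes\psi_i$,
\[
2|\langle\psi|x_1x_2^*|\psi\rangle|=2\Big|\sum_{i,j,k}\langle b_{kj}\psi_i|a_{ij}\psi_k\rangle\Big|\le\sum_{i,j,k}\big(\|a_{ij}\psi_k\|^2+\|b_{kj}\psi_i\|^2\big).
\]
A similar reordering underlies the operator form of weak monotonicity in \cite{LKH}. The right side is the expectation of $\tr_S[x_1^*x_1+x_2^*x_2]$ in $\psi$. Since $\id_S\le r\sigma_{AB}$, we obtain
\begin{equation}\label{eq:mono}
\rho(xx^*)\le\sum_{l=1,2}\big(\rho(x_lx_l^*)+r\,\omega(x_l^*x_l)\big).
\end{equation}

Put $\eta=\frac14\omega+u\rho$ and $w=1-v$. Let $(v',w')$ equal $(v,w/2)$ if $v<v_0$, equal $(v/2,w)$ if $w<v_0$, and equal $(v,w)$ otherwise. We claim that
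\begin{equation}\label{eq:half}
v'\eta(xx^*)\le\sum_{l=1,2}\Big(v\big(\tfrac12\omega+u\rho\big)(x_lx_l^*)+\tfrac w2\,\omega(x_l^*x_l)\Big).
\end{equation}
If $w<v_0$, this follows from $xx^*\le2\sum_lx_lx_l^*$. If $w\ge v_0$, use that bound for $\omega$ only, use \eqref{eq:mono} for $\rho$, and note that $urv\le w/2$. The same argument applies to $w'\eta(x^*x)$, with the adjoints and the roles of $v$ and $w$ exchanged. Adding the two bounds,
\[
v'\eta(xx^*)+w'\eta(x^*x)\le\sum_{l=1,2}\big(v(\omega+u\rho)(x_lx_l^*)+w(\omega+u\rho)(x_l^*x_l)\big).
\]
By \eqref{eq:var}, it follows that $p_{SA'}(u)+p_{SB'}(u)\le\int_0^1q_\eta(\xi;v',w')\,dv$.

We compare this integral with $Q_\eta(\xi)=4p(4u)$, one matrix entry at a time. For eigenvalues $y,z$ of $\eta$, the range $v<v_0$ contributes an excess of
\[
\int_0^{v_0}\Big(\frac1{vy+wz/2}-\frac1{vy+wz}\Big)dv\le\int_0^{v_0}\frac{z/2}{(vy+z/4)^2}\,dv\le\frac8{y+z/v_0}.
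\]
The coefficient of the same entry in $Q_\eta$ is the inverse of the logarithmic mean
\[
\int_0^1y^{1-t}z^t\,dt\le(y+z/v_0)\int_0^1v_0^t\,dt\le\frac{y+z/v_0}{\log(1/v_0)}.
\]
So the relative excess is at most $8/\log(1/v_0)$. The range $w<v_0$ is symmetric.
\end{proof}

\begin{proof}[Proof of Step \ref{st:4}]
Let $D_0$ be the relative entropy on the left of \eqref{eq:side}, and let $D_1,D_2$ be those on the right. Monotonicity gives $D_1,D_2\le D_0$, so we may assume that $L=\log r$ is large. Take $v_0=e^{-\sqrt L}$ and $u_0=v_0/(2r)$, and note that $4u_0\le\lambda$. By \eqref{eq:taylor} and the two lemmas,
\begin{align*}
D_0&=\int_0^\infty\frac{p(u)}{(1+u)^2}\,du=:J_0(p),\\
\max\{D_1,D_2\}&\le\int_0^\lambda p(u)\,du=:J_1(p),\\
D_1+D_2&\le\Big(1+\frac{16}{\sqrt L}\Big)\int_0^{4u_0}p(u)\,du+2\int_{u_0}^\lambda p(u)\,du=:J_2(p).
\end{align*}

As in \cite{GR}, we use an order bound that does not depend on $A'B'$: namely, $\rho\le d_S\,\id_S\otimes\rho_{A'B'}\le r^2\omega$. It shows that
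\[
\frac{\omega+u\rho}{u+r^{-2}}=\rho+\frac{\omega-r^{-2}\rho}{u+r^{-2}}
\]
decreases with $u$. Hence $(u+r^{-2})p(u)$ is nondecreasing, and $p$ is a superposition with nonnegative weights of the functions $\mathbf 1_{u\ge u_1}/(u+r^{-2})$, $u_1\ge0$. The $J_i$ are linear, so it suffices to compare them on one such function.

If $u_1\ge\lambda$, then $J_1=J_2=0$. Otherwise, write $u_1+r^{-2}=r^{-y}$, so that $\frac13\le\theta-1/L\le y\le2$. For $J_0$, integrate over $u\le1$ only and use $(1+u)^{-2}\ge1-2u$. Direct integration gives
\[
J_0\ge Ly-2,\qquad J_1\le L(y-\theta)+1,\qquad J_2\le L\big[(y-1)_++2(\min\{y,1\}-\theta)\big]+C\sqrt L .
\]
Since $y\le2$, we have $y-\theta\le(1-\frac\theta2)y$. The square bracket equals $y+1-2\theta$ if $y\ge1$, and it is at most $(2-2\theta)y$ if $y\le1$. In both cases it is at most $(\frac32-\theta)y$, because $\theta\ge\frac12$. Therefore $J_1\le(1-\frac\theta2+C/L)J_0$ and $J_2\le(\frac32-\theta+C/\sqrt L)J_0$.
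\end{proof}

In the last step we return to $d_A=d_B=d$ and $N=d^2$.

\begin{step}\label{st:5}
Let $d,s\ge C$ and draw $\sigma_{AB}$ from $\mu_{d,s}$. The following holds with probability at least $1-Ce^{-cd}$.
\begin{enumerate}
\item[(a)] If $s\le d^{5/4}$, then $s\le r\le4s$, and \eqref{eq:corr} holds with $C(1/s+s/d^2)$ in place of $\lambda$.
\item[(b)] With $m,\eps$ as in Step \ref{st:3}, $\eps^2\ge c\min\{1,d^2/s\}$ and $\|\sqrt{N\sigma_{AB}}-m\id\|_\infty\le Cd/\sqrt s$.
\item[(c)] If $s\ge Cd^3$, then some pure product state violates \eqref{eq:super}.
\end{enumerate}
\end{step}

\begin{proof}
Write $\sigma_{AB}=XX^*/\tr[XX^*]$, with $X$ an $N\times s$ Gaussian matrix. Each random estimate below fails with probability at most $Ce^{-cd}$. Reshaping $X$ as a $d\times ds$ matrix in two ways and using Proposition \ref{prop:prob}(1), we get
\begin{equation}\label{eq:marg}
\Big|\frac{\tr[XX^*]}{Ns}-1\Big|,\quad\|d\sigma_A-\id\|_\infty,\quad\|d\sigma_B-\id\|_\infty\ \le\ \frac C{\sqrt s}.
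\end{equation}
The same proposition, applied to $X$ itself, then gives
\begin{equation}\label{eq:root}
\|\sqrt{N\sigma_{AB}}-\id\|_\infty\le Cd/\sqrt s .
\end{equation}

(a) Applied to $X^*$, the proposition gives $N/2\le X^*X\le2N$. So the $s$ nonzero eigenvalues of $\sigma_{AB}$ lie in $[1/(4s),4/s]$, and $\|PaP\|_2\le\frac2N\|X^*aX\|_2$.

Split $X$ along a basis of $B$ into $d\times s$ blocks $X_1,\dots,X_d$. For $a\in\BB_A$ we have $X^*aX=\sum_jX_j^*aX_j$, which has mean zero if $a$ is traceless. For traceless $a$, therefore,
\[
\|X^*aX\|_2\le\|T-\EE T\|_\infty\|a\|_2,\qquad\text{where }T=\sum_jX_j\otimes\overline{X_j}.
\]
We bound this norm by a moment argument of Pisier \cite{Pis}. Let $X'$ be an independent copy of $X$, and put $T'=\sum_jX_j\otimes X'_j$. Jensen's inequality and the rotation $(X,X')\mapsto(X+X',X-X')/\sqrt2$ show that $\EE\|T-\EE T\|_\infty^{2k}\le4^k\,\EE\tr(T'T'^*)^k$. Each number $\EE\tr[X_{j_1}X_{j_2}^*\cdots X_{j_{2k}}^*]$ is nonnegative by Wick's formula, and at most $M=\EE\tr(X_1X_1^*)^k$ by H\"older's inequality. Their sum over all indices is $d^kM$, since $\sum_jX_j$ has the law of $\sqrt d\,X_1$. The sum of their squares is $\EE\tr(T'T'^*)^k$, which is thus at most $d^kM^2$. For $k=d$, Proposition \ref{prop:prob}(1) gives $M\le(C(d+s))^k$. By Markov's inequality, $\|T-\EE T\|_\infty\le C\sqrt d\,(d+s)$.

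Now let $a\in\BB_A$ with $\sigma_A(a)=0$, and put $a'=a-\tau(a)\id$. Then
\[
\sigma_{AB}(aPa^*)\le\sigma_{AB}(a'Pa'^*)\le\frac4s\|Pa'P\|_2^2\le\frac{C(d+s)^2}{sd^3}\|a\|_2^2\le C\Big(\frac1s+\frac s{d^2}\Big)\sigma_A(aa^*),
\]
where the last inequality uses \eqref{eq:marg}. The argument for $B$ is the same.

(b) The second bound follows from \eqref{eq:root}. If $s\le N/2$, the Cauchy--Schwarz inequality gives $m^2\le s/N$, and so $\eps^2\ge\frac12$.

Let $s>N/2$ and put $W=N\sigma_{AB}-\id$. The eigenvalues of $\sqrt{N\sigma_{AB}}$ are bounded by \eqref{eq:root} and have variance $\eps^2$. Hence their squares have variance $\tau(W^2)\le C\eps^2$. Let $Y$ consist of the first $\lfloor N/2\rfloor$ rows of $X$, so that $\|Y\|_2^2\ge cNs$. Given $Y$, the numbers $\|Yx^*\|^2$, for $x$ among the other rows, are independent with mean $\|Y\|_2^2$ and second moment at most $2\|Y\|_2^4$. By the Paley--Zygmund inequality, each exceeds half its mean with probability at least $\frac18$. By Hoeffding's inequality, their sum is at least $cN^2s$. This sum consists of squared moduli of off-diagonal entries of $XX^*$. So $\tau(W^2)\ge cN/s$, as required.

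(c) Fix a unit vector $\phi_A$, and let $Y=\langle\phi_A|X$, which is a $d\times s$ Gaussian matrix. Rotate its columns so that the first row becomes $(\sqrt{\chi_1},0,\dots,0)$. Then rotate the other rows so that the first column becomes $(\sqrt{\chi_1},\sqrt{\chi_2},0,\dots,0)$. Let $\chi_3$ be the squared norm of the rest of the second row. The variables $\chi_1,\chi_2,\chi_3$ are sums of $s$, $d-1$ and $s-1$ independent standard exponential variables. Hence $\chi_1,\chi_3\ge s-\frac1{10}\sqrt{sd}$ and $\chi_2\ge\frac34d$. Testing on the normalized sum of the first two basis vectors,
\[
\|YY^*\|_\infty\ge\tfrac12(\chi_1+\chi_3)+\sqrt{\chi_1\chi_2}\ge s+\tfrac12\sqrt{sd}.
\]
By \eqref{eq:marg}, some product unit vector $\phi$ satisfies $\langle\phi|W|\phi\rangle\ge\frac12\sqrt{d/s}-C/\sqrt s$. By \eqref{eq:root}, $\|W\|_\infty\le Cd/\sqrt s\le\frac12$, and so $\log(\id+W)\ge W-W^2$. Since $\Delta=\log(\id+W)-\log(d\sigma_A)-\log(d\sigma_B)$, we find
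\[
\langle\phi|\Delta|\phi\rangle\ge\frac12\sqrt{\frac ds}-\frac C{\sqrt s}-\frac{Cd^2}s .
\]
This is positive when $d$ and $s/d^3$ are large. By \eqref{eq:gap}, $\GG(|\phi\rangle\langle\phi|)=-\langle\phi|\Delta|\phi\rangle<0$.
\end{proof}

We can now assemble the results.

\begin{proof}[Proof of Theorem \ref{thm:stable}]
If $s\le d^{5/4}$, then $1/s+s/d^2\le2s^{-3/5}$. By Step \ref{st:5}(a), for large $s$ we can apply Step \ref{st:4} with $\theta=\frac35-C/\log r$. This gives $\gamma\le\frac9{10}+C/\sqrt{\log s}\le\frac{19}{20}$. If $s\le d$, we take $\theta=1-C/\log r$ instead.

For the statement on products, split each of the three relative entropies with respect to $\sigma\otimes\sigma'$ and its marginals by \eqref{eq:chain}. Apply \eqref{eq:side} to the first terms and the definition of $\alpha^*(\sigma')$ to the second terms. Tensor powers follow by induction, starting from trivial $A'$ and $B'$.
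\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $s\le d^{5/4}$, part (1) follows from Theorem \ref{thm:stable}. Let $d^{5/4}\le s\le c_0d^3$. If $c_0$ is small and $d$ is large, Step \ref{st:5}(b) gives $\eps^2\ge C_2/d$ and
\[
\|\sqrt{N\sigma_{AB}}-m\id\|_\infty\le C\max\{1,d/\sqrt s\}\,\eps\le Cd^{3/8}\eps\le d^{2/5}\eps .
\]
These conditions depend only on the spectrum, and $\mu_{d,s}$ is unitarily invariant. So Step \ref{st:3} applies after conditioning on the spectrum, and the lower bound on $\eps^2$ gives the stated estimate. Part (2) is Step \ref{st:5}(c).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ent}]
The first line follows from Theorem \ref{thm:main} and Proposition \ref{prop:char}. For an extension of $\sigma_{AB}$, the relative entropies in \eqref{eq:side} are mutual informations, and
\[
I(AA':BB')-I(A':B')=I_\sigma(A:B)+I(AB:A'B')-I(A:A')-I(B:B').
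\]
By Theorem \ref{thm:stable}, this is at least $I_\sigma(A:B)$, which proves the second line. If $s\le d$, the last assertion of Step \ref{st:4} bounds both $I(A:E)$ and $I(B:E)$ by $(\frac12+C/\log s)I(AB:E)$. Since $I(AB:E)\le2\log s$,
\[
I(A:B|E)=I_\sigma(A:B)+I(AB:E)-I(A:E)-I(B:E)\ge I_\sigma(A:B)-4C.\qedhere
\]
\end{proof}

\begin{remark}
Two of the bounds above have the optimal form. Averaging \eqref{eq:alpha} over the pure states of a product basis gives, for $\sigma_{AB}$ of full rank,
\[
\alpha^*(\sigma_{AB})\ge\frac{2\log d}{2\log d-\tau(\log(N\sigma_{AB}))}.
\]
For $s\ge Cd^2$, \eqref{eq:root} gives $-\tau(\log(N\sigma_{AB}))\le\tau(W^2)\le Cd^2/s$. So, with high probability, $1-\alpha^*$ is of order exactly $d^2/(s\log d)$ when $Cd^2\le s\le c_0d^3$. Also, no mixed state satisfies \eqref{eq:side} with $\gamma<\frac12$. Indeed, a purifying system $E$ has $I(A:E)+I(B:E)=I(AB:E)>0$, and we may give it to either party.
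\end{remark}

\begin{remark}
Step \ref{st:3} applies to Gibbs states. Let $H$ be drawn from the Gaussian unitary ensemble on $n$ qubits, scaled so that its spectrum tends to $[-2,2]$, and fix $\beta>0$. For $\sigma=e^{-\beta H}/\tr e^{-\beta H}$, the semicircle law shows that $\eps$ tends to a positive constant, while $\|\sqrt{N\sigma}\|_\infty$ stays bounded. Every cut with at least $100\log_2n$ qubits on each side satisfies \eqref{eq:dims}, with $d_B\ge2^{n/2}$. By a union bound, with probability tending to one, $\sigma$ is superadditive across all these cuts at once.
\end{remark}

\begin{remark}
A superadditive state obeys the same entropy decay bound under two-block heat-bath dynamics as the one proved for product states in \cite{CLP2}. Let $\mathcal R_A,\mathcal R_B$ be channels that send $\sigma_A,\sigma_B$, respectively, to $\sigma_{AB}$, such as the Petz maps. Put $\mathcal M(\rho)=\frac12\big(\mathcal R_A(\rho_A)+\mathcal R_B(\rho_B)\big)$ and $\mathcal L=2(\mathcal M-\mathrm{id})$. Convexity and monotonicity give $\ent{\mathcal M(\rho)}\sigma\le\frac12\alpha^*\ent\rho\sigma$. Expanding $e^{t\mathcal L}$ in powers of $\mathcal M$, we obtain
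\[
\ent{e^{t\mathcal L}\rho}\sigma\le e^{-(2-\alpha^*)t}\ent\rho\sigma\le e^{-t}\ent\rho\sigma .
\]
\end{remark}

\section{Conclusion}

Exact superadditivity singles out the products among separable states, yet it holds for almost every state of two large systems of equal dimension. For random induced states it persists until the environment has dimension of order $d^3$. For environments of dimension between a constant and $d^{5/4}$, it is also stable under tensor products, and this determines an additive entanglement measure exactly.

Several questions are left open. Our constants are not explicit, and we have not treated the ranks $2\le s<C_0$. We do not know whether stability under tensor powers extends to Lebesgue-typical states. Finally, the Gibbs states covered here belong to non-local Hamiltonians. Since Steps \ref{st:1} and \ref{st:4} are deterministic, they can be tested on local models, and it would be interesting to know whether they give quasi-factorization at low temperatures, where the usual mixing conditions fail.

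\end{document}
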